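# A SHORT PROOF OF EVENTUAL SHADOWING FOR ADMM FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung, Shin and Yun proved that the ADMM flow for a $C^2$ strongly convex objective function and a symmetric positive definite matrix has the eventual shadowing property. We prove this by one differentiation and one induction, with no contraction estimate. The argument needs only a $C^1$ convex objective function with a unique minimizer, and we show that for $C^1$ convex functions a unique minimizer is also necessary. We also give a short proof that eventual shadowing fails for the associated undamped second order flow when the objective function is $C^2$ and coercive.

2020 *Mathematics Subject Classification.* Primary 37N40; Secondary 37B65, 90C25.

*Key words and phrases.* Eventual shadowing, ADMM, gradient flow, convex programming.

## 1. Introduction

A numerical solution of a differential equation commits a small error at every step. Shadowing asks whether the computed points nevertheless stay near an exact orbit. Eventual shadowing asks this only after a transient, which suits models of optimization methods, where the long time behavior matters most.

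We consider the equation

$$\dot X=-\lambda\nabla V(X)\tag{1.1}$$

in $\mathbb R^n$, where $V$ is $C^1$ and convex and $\lambda$ is a symmetric positive definite matrix. França, Robinson and Vidal [4] obtained it, with $\lambda=(A^\top A)^{-1}$, as the continuous limit of the alternating direction method of multipliers (ADMM) for $V(x)=g_1(x)+g_2(Ax)$. Its solutions form the *ADMM flow for $V$ and $\lambda$*.

Jung, Shin and Yun [6, Theorem 2.3] proved eventual shadowing for this flow when $V$ is $C^2$ and strongly convex. They derive exponential attraction to the minimizer from a factorization of $\lambda$, a Taylor expansion, a Hessian bound and the Gronwall inequality. They then prove a shadowing lemma for point contracting flows by summing a geometric series. The shortest alternative known to us applies strong monotonicity of $\nabla V$ and the Gronwall inequality to pairs of solutions, and then uses the shadowing theorem for contractions (see [9, Theorem 2] and [7, Section 2]). That route also yields ordinary shadowing. Both proofs first establish an exponential rate and then convert it into shadowing.

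For eventual shadowing, both stages can be dropped. Outside any ball around the minimizer, the flow approaches the minimizer at a speed bounded below, and small jumps cannot undo this progress. This observation is the whole proof, and it uses neither second derivatives nor strong convexity.

The ingredients have precedents. The inequality in Lemma 3.1 is classical for convex gradient flows [2], and for (1.1) it occurs in the convergence rate analysis of [4]. Tracing by the constant orbit at the minimizer comes from [6]. Comparing a guaranteed decrease with a bounded error is standard in the study of input-to-state stability of gradient flows [3, 10] and of subgradient methods with errors [8]. Our contribution is to apply this comparison directly to pseudo-orbits. No result of these works is assumed.

Section 2 contains the statements and Section 3 their proofs. Section 4 treats the second order flow. Standard facts about (1.1) are proved in the Appendix.

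## 2. Definitions and statements

Throughout, positive definite matrices are symmetric, as in [6]. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and we measure distances in the norm

$$|u|=\langle\lambda^{-1}u,u\rangle^{1/2}.$$

Let $\varphi_t(x)$, $t\ge0$, be the solution of (1.1) starting at $x$ (see the Appendix). Only forward time is used.

A sequence $(x_k)_{k\ge0}$ is a *$\delta$-pseudo-orbit* of a map $f$ if $|x_{k+1}-f(x_k)|\le\delta$ for all $k$. A point $y$ *eventually $\epsilon$-shadows* it if $|f^k(y)-x_k|\le\epsilon$ for all sufficiently large $k$.

**Definition 2.1** ([5]). A map has the *eventual shadowing property* if to each $\epsilon>0$ there corresponds $\delta>0$ such that each $\delta$-pseudo-orbit is eventually $\epsilon$-shadowed by some point.

**Definition 2.2** ([6]). A flow has the *eventual shadowing property* if its time $T$ map has it for some $T>0$.

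All norms on a finite-dimensional space are equivalent, so these properties are the same for $|\cdot|$ as for $\|\cdot\|$.

Recall that $V$ is *strongly convex* if $V-\sigma\|\cdot\|^2$ is convex for some $\sigma>0$. This difference then lies above an affine function, so $V$ is *coercive*, that is, $V(x)\to\infty$ as $\|x\|\to\infty$. Being also strictly convex, $V$ has exactly one minimizer. Hence the following theorem contains [6, Theorem 2.3].

**Theorem 2.3.** *Let $V:\mathbb R^n\to\mathbb R$ be a $C^1$ convex function with a unique minimizer, for example a $C^2$ strongly convex function, and let $\lambda$ be positive definite. Then $\varphi_T$ has the eventual shadowing property for every $T>0$. In particular, so does the ADMM flow.*

It is asked in [6] whether eventual shadowing forces strong convexity. Theorem 2.3 with $V(x)=\|x\|^4$ shows that it does not. The exact converse of Theorem 2.3 is the following statement, which is [6, Theorem 2.4].

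**Theorem 2.4.** *Let $V:\mathbb R^n\to\mathbb R$ be $C^1$ and convex, and let $\lambda$ be positive definite. Eventual shadowing of the ADMM flow implies that $V$ has exactly one minimizer.*

The proof in [6] uses nonwandering and chain recurrent sets, and it does not discuss the possibility that $V$ has no minimizer. We give a direct proof that covers this case.

## 3. Proofs of the theorems

**Lemma 3.1.** *If $p$ minimizes $V$ and $X$ solves (1.1), then*

$$\frac12\frac{d}{dt}|X-p|^2\le V(p)-V(X)\le0.$$

*Proof.* The left side equals $\langle\lambda^{-1}\dot X,X-p\rangle=\langle\nabla V(X),p-X\rangle$, and a convex function lies above its tangent planes. □

*Proof of Theorem 2.3.* We may assume that the minimizer is $0$ and that $V(0)=0$. Fix $T,\epsilon>0$, and let $\kappa>0$ be the minimum of $V(x)/|x|$ on the sphere $|x|=\epsilon/2$. By convexity, $V(x)/|x|$ is nondecreasing along rays from $0$. So, by Lemma 3.1, $|X|$ never increases along a solution, and

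$$\frac{d}{dt}|X|\le-\frac{V(X)}{|X|}\le-\kappa\qquad\text{whenever }|X|\ge\epsilon/2.\tag{3.1}$$

Put $\delta=\frac12\min\{\epsilon,\kappa T\}$ and let $(x_k)$ be a $\delta$-pseudo-orbit of $\varphi_T$. If $|x_{k+1}|>\epsilon$, then $|\varphi_t(x_k)|\ge|\varphi_T(x_k)|>\epsilon/2$ for $0\le t\le T$, and (3.1) gives

$$|x_{k+1}|\le|x_k|-\kappa T+\delta\le|x_k|-\delta.$$

By induction, $|x_k|\le\max\{\epsilon,\,|x_0|-k\delta\}$ for all $k$. Thus $|x_k|\le\epsilon$ for $k\ge|x_0|/\delta$, and the fixed point $0$ eventually $\epsilon$-shadows $(x_k)$. □

In the $C^2$ setting of [6], even the Appendix is unnecessary here: the vector field is $C^1$, and Lemma 3.1 keeps solutions bounded, so they exist for all $t\ge0$.

**Remark 3.2.** The two stages omitted from the earlier proofs are not implicit in this one, since exponential attraction and ordinary shadowing can each fail under our hypotheses. Take $n=1$ and $\lambda=1$.

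(a) For $V(x)=x^4/4$, we have $\varphi_t(x)=x/\sqrt{1+2tx^2}$, so there is no exponential rate.

(b) Let $V(x)=x^2/2$ for $|x|\le1$ and $V(x)=|x|-1/2$ otherwise. Given $T,\epsilon,\delta>0$, choose an integer $m>2\epsilon/\delta$, and set $x_0=1+mT+\epsilon$ and $x_{k+1}=\varphi_T(x_k)+\delta$. On $[1,\infty)$ the equation is $\dot X=-1$. Hence $|y-x_0|\le\epsilon$ implies $|\varphi_{mT}(y)-x_m|\ge m\delta-\epsilon>\epsilon$, and no orbit is $\epsilon$-close to $(x_k)$ for all $k\ge0$.

*Proof of Theorem 2.4.* Let $f=\varphi_T$ have the eventual shadowing property.

*Uniqueness.* Suppose that $p\ne q$ are minimizers, and take $\delta$ corresponding to $\epsilon=|p-q|/3$. The segment $[p,q]$ consists of minimizers, hence of fixed points. Walking from $p$ to $q$ and back forever, in steps of length at most $\delta$, therefore gives a $\delta$-pseudo-orbit. If $y$ eventually $\epsilon$-shadows it, there are $i<j$ with $|f^i(y)-p|\le\epsilon$ and $|f^j(y)-q|\le\epsilon$. Lemma 3.1 gives $|f^j(y)-p|\le\epsilon$, so $|p-q|\le2\epsilon$, a contradiction.

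*Existence.* Take $\delta$ corresponding to $\epsilon=1$, fix a solution $X$, and put $v(t)=|\dot X(t)|$. By Lemma 6.1, $v$ is nonincreasing and any two orbits of $f$ stay a bounded distance apart. Eventual shadowing then gives

$$\sup_k|x_k-X(kT)|<\infty\qquad\text{for every }\delta\text{-pseudo-orbit }(x_k).\tag{3.2}$$

Choose $\eta>0$ with $\eta v(0)\le\delta$. Then $x_k=X(k(T+\eta))$ is a $\delta$-pseudo-orbit. Let $C$ be the corresponding supremum in (3.2), and write $a=kT$ and $b=k(T+\eta)$. Using $\frac{d}{dt}V(X)=-v^2$, convexity and the Cauchy–Schwarz inequality, we get

$$k\eta\,v(b)^2\le V(X(a))-V(X(b))\le\langle\lambda^{-1}\dot X(a),X(b)-X(a)\rangle\le v(0)C.$$

Letting $k\to\infty$ shows that $v(t)\to0$.

Now choose $s$ with $Tv(s)\le\delta$. The constant sequence $X(s)$ is a $\delta$-pseudo-orbit, so $(X(kT))_{k\ge0}$ is bounded by (3.2). Any cluster point $p$ of it satisfies $|\lambda\nabla V(p)|=\lim_{t\to\infty}v(t)=0$, and so minimizes the convex function $V$. □

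## 4. Nonshadowing for the second order flow

Without its damping term, the accelerated ADMM equation of [4] becomes

$$\dot X=Y,\qquad\dot Y=-\lambda\nabla V(X).\tag{4.1}$$

For $C^2$ strongly convex $V$, eventual shadowing is disproved in [6, Theorem 4.1] by a pseudo-orbit that oscillates between two energy levels. We use the same energy, but it is enough to climb in one direction, and convexity plays no role.

**Theorem 4.1.** *If $V:\mathbb R^n\to\mathbb R$ is $C^2$ and coercive and $\lambda$ is positive definite, then the flow $\psi$ of (4.1) fails to have the eventual shadowing property.*

*Proof.* Give $\mathbb R^{2n}$ the norm $|X|+|Y|$, and let $E(X,Y)=V(X)+\frac12|Y|^2$. Along solutions,

$$\dot E=\langle\nabla V(X),Y\rangle+\langle\lambda^{-1}\dot Y,Y\rangle=0.$$

Since $E$ is coercive, every solution is bounded and is defined for all time.

Fix $T,\delta>0$ and any $Z_0\in\mathbb R^{2n}$. Given $Z_k$, write $\psi_T(Z_k)=(X,Y)$ and set $Z_{k+1}=(X,Y+\delta u)$, where $u=Y/|Y|$, or $u$ is any vector with $|u|=1$ if $Y=0$. This is a $\delta$-pseudo-orbit of $\psi_T$ with $E(Z_{k+1})\ge E(Z_k)+\delta^2/2$. It is therefore unbounded, so no orbit eventually $\epsilon$-shadows it, for any $\epsilon>0$. □

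## 5. Conclusion

For a $C^1$ convex objective function and a symmetric positive definite matrix, the ADMM flow has the eventual shadowing property exactly when there is a unique minimizer. Sufficiency, which includes the main theorem of [6], follows from the tangent plane inequality and a comparison of the inward speed with the size of the jumps. For the undamped second order flow with a $C^2$ coercive objective function, small jumps can add unlimited energy, and the property fails. The nonautonomous damped equation is not treated here.

## 6. Appendix

We include a proof of the following standard facts (cf. [2]).

**Lemma 6.1.** *Let $V$ be $C^1$ and convex, and let $\lambda$ be positive definite. For each initial value, (1.1) has a unique solution on $[0,\infty)$. For any solutions $X$ and $W$, the functions $|X-W|$ and $|\dot X|$ are nonincreasing.*

*Proof.* Local solutions exist by Peano's theorem, since the vector field is continuous. Adding the tangent plane inequalities at $X$ and $W$ gives

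$$\frac12\frac{d}{dt}|X-W|^2=-\langle\nabla V(X)-\nabla V(W),X-W\rangle\le0.$$

So $|X-W|$ is nonincreasing, which also yields forward uniqueness and continuous dependence on the initial value. Taking $W(t)=X(t+h)$, dividing by $h$ and letting $h\downarrow0$ shows that $|\dot X|$ is nonincreasing. A solution on a bounded interval $[0,b)$ is thus Lipschitz, so it has a limit at $b$ and extends past $b$. □
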